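# A Short Proof of Generalization for Random Walk Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

NetRank ranks the nodes of a graph by fitting a Pagerank-like flow to preference pairs under a KL penalty. Agarwal and Chakrabarti (2007) proved that it generalizes, with a bound independent of the graph. Their proof uses Pinsker's inequality and the stability theorem of Bousquet and Elisseeff, which in turn rests on martingale concentration. We give a short proof that needs none of these results. It conditions once, on all training pairs but one, and bounds the derivative of the log moment generating function of the generalization gap. The resulting bound is smaller than the original for every choice of parameters. The variants with bounded eccentricity and with an additive margin follow from the same argument, the latter with an exponential tail in place of a polynomial one.

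## 1. Introduction

NetRank (Agarwal et al., 2006) learns edge flows from $m$ preference pairs. It balances a ranking loss against $\lambda$ times the KL divergence from a reference flow. The main guarantee for this method (Agarwal & Chakrabarti, 2007, Theorem 4) compares the true risk $R$ of the learnt flow with its empirical risk $R_{\rm emp}$. For all $m\ge1$, $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$R\le R_{\rm emp}+\frac{4\ln2}{\lambda m}+\left(\frac{8\ln2}{\lambda}+1\right)\sqrt{\frac{\ln(1/\delta)}{2m}}.\tag{1}$$

The reason is stability: one training pair has little influence on the flow. Earlier work offers two routes from stability to a tail bound.

**Bounded differences:** Bousquet and Elisseeff (2002) bound the mean of the gap $R-R_{\rm emp}$, and then control deviations from the mean by the inequality of McDiarmid (1989). Together with the strong convexity proof of stability (Shalev-Shwartz et al., 2010), this is the simplest earlier route to (1) that we know.

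**Sharper stability bounds:** Feldman and Vondrák (2018) improved the dependence on stability by making a differentially private selection among many independent samples. Further improvements (Feldman & Vondrák, 2019; Bousquet et al., 2020) led to the logarithm-free bound of Nguyen-Cung and Nguyen (2026). These arguments are longer. Their constants are also too large to give (1), which tends to Hoeffding's inequality with its exact constant as $\lambda\to\infty$.

**Our contributions:** Section 4 proves a stronger form of (1) from first principles. Up to a small error, the gap is *already* an average of terms, each centered given the other training pairs. We use this decomposition directly, so there is no martingale to build and no mean to estimate separately. The other two generalization theorems of Agarwal and Chakrabarti follow in Sections 4.2 and 5. Section 3, which is independent of the rest, shortens and sharpens their Laplacian-KL theorem.

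**Benefits:** The proof of (1) uses only one-variable calculus and the inequalities of Cauchy–Schwarz and Markov. It replaces the factor $1+8\ln2/\lambda$ by $\sqrt{1+4\ln2/\lambda}$. Hence the bound tends to zero whenever $m$ and $\lambda m$ tend to infinity, whereas (1) needs $\lambda\sqrt m\to\infty$. This rate is the one found by Feldman and Vondrák (2018), and the later bounds have better order for small $\lambda$. What we offer is the short proof, with constants good enough for (1).

## 2. Preliminaries and previous work

Let $\hat G=(\hat V,\hat E)$ be the finite directed graph, including its teleport node. The reference walk has transition matrix $Q$ and stationary distribution $\pi$. It induces the flow $q_{uv}=\pi(u)Q(u,v)$, which is positive on $\hat E$. A *valid flow* is a probability vector $p$ on $\hat E$ that obeys NetRank's linear balance and teleport equations. Write $\mathcal P$ for the set of valid flows.

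The score of node $v$ is $\phi_p(v)=\sum_{(u,v)\in\hat E}p_{uv}$. A preference $z=(u,v)$, meaning $u\prec v$, incurs the loss

$$\ell(p,z)=\max\{0,\ \phi_p(u)-\phi_p(v)\}.$$

Only two properties of this model matter for generalization:

- **(A)** $\mathcal P$ is a nonempty compact convex set of nonnegative vectors with $\|p\|_1\le1$.
- **(B)** On $\mathcal P$, each $\ell(\cdot,z)$ is convex, takes values in $[0,1]$, and satisfies $|\ell(p,z)-\ell(p',z)|\le\|p-p'\|_1$.

Property (B) holds because $\phi_p(u)-\phi_p(v)$ is a linear form in $p$ with coefficients in $\{-1,0,1\}$.

The training pairs $z_1,\dots,z_m$ are iid copies of a random pair $z$. There are finitely many pairs, so every expectation below is a finite sum. Put

$$R(p)=\mathbb E_z\,\ell(p,z),\qquad R_{\rm emp}(p)=\frac1m\sum_{j=1}^m\ell(p,z_j),\qquad \mathrm{KL}(p\|q)=\sum_{e\in\hat E}p_e\log_2\frac{p_e}{q_e},$$

with $0\log_2 0=0$. The learnt flow $\hat p$ minimizes

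$$R_{\rm reg}(p)=R_{\rm emp}(p)+\lambda\,\mathrm{KL}(p\|q)+\Omega(p)$$

over $\mathcal P$. Here $\Omega$ is a fixed continuous convex penalty, which is zero except in Section 5. Let $p^{\setminus i}$ minimize $R_{\rm reg}(p)-\frac1m\ell(p,z_i)$ over $\mathcal P$. Both minimizers exist and are unique, by compactness and strict convexity, and $p^{\setminus i}$ does not depend on $z_i$. Throughout,

$$b=\frac{\ln2}{\lambda m}.$$

Several ingredients are borrowed. Lemma 3 is the standard strong convexity argument (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2010), with the usual estimate for the Hessian of entropy (Beck & Teboulle, 2003). Lemma 4 is a two-variable form of the calculation behind Hoeffding's lemma (Boucheron et al., 2013, Lemma 2.2), and its covariance estimate is known as Grüss's inequality.

The closest precedents for the main argument are Feldman and Vondrák (2018), who weight samples by the exponential of their gap, and Chatterjee (2007), who derives differential inequalities for moment generating functions from exchangeable pairs. Approximating the gap by conditionally centered terms is also familiar; see Bousquet et al. (2020).

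## 3. Laplacian smoothness from small KL

Let $\Pi=\mathrm{diag}(\pi)$. The directed Laplacian

$$L=\mathbb I-\tfrac12\left(\Pi^{1/2}Q\Pi^{-1/2}+\Pi^{-1/2}Q^\top\Pi^{1/2}\right)$$

is symmetric, has spectrum in $[0,2]$, and satisfies $L\sqrt\pi=0$ (Chung, 2005). Let $r$ be positive and increasing, and put $f_p=\sqrt{\phi_p}$.

**Theorem 1.** *Every valid flow with $\mathrm{KL}(p\|q)\le\epsilon$ satisfies*

$$f_p^\top r(L)f_p\le r(2)-\big(r(2)-r(0)\big)2^{-\epsilon}.$$

*Proof.* Both $f_p$ and $\sqrt\pi$ are unit vectors. With $c=f_p^\top\sqrt\pi$, the spectral theorem gives $f_p^\top r(L)f_p\le r(0)c^2+r(2)(1-c^2)$. Since $\pi=\phi_q$, Cauchy–Schwarz at each node and then Jensen's inequality give

$$c\ge\sum_e\sqrt{p_eq_e}=\sum_{e:\,p_e>0}p_e\,2^{-\frac12\log_2(p_e/q_e)}\ge2^{-\epsilon/2}.\qquad\square$$

Theorem 2 of Agarwal and Chakrabarti (2007) has the larger right side $r(2)\big(1+(2\epsilon\ln2)^{1/4}\big)^2$. That bound is at least $r(2)$, so it already follows from $\|f_p\|_2=1$.

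## 4. Stability and generalization

The main result is the following.

**Theorem 2.** *Assume (A) and (B), and let $q$ be any positive vector. For all $m\ge1$, $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(\hat p)\le R_{\rm emp}(\hat p)+\frac{2\ln2}{\lambda m}+\sqrt{1+\frac{4\ln2}{\lambda}}\;\sqrt{\frac{\ln(1/\delta)}{2m}}.\tag{2}$$

This implies (1) term by term. We measure KL in bits, which is the source of the factors $\ln2$ in (1). If it is measured in nats, each $\ln2$ in (2) becomes $1$, and (1) still follows because $1\le2\ln2$.

### 4.1. Arbitrary flows

We first bound the effect of one training pair on the flow, and then the effect of an exponential weight on a mean.

**Lemma 3.** $\|\hat p-p^{\setminus i}\|_1\le b$ *for every sample and every $i$.*

*Proof.* Put $h=\hat p-p^{\setminus i}$, $p(s)=p^{\setminus i}+sh$ and $J(s)=mR_{\rm reg}(p(s))-\ell(p(s),z_i)$ for $s\in[0,1]$. For $0<s<1$ we have $p_e(s)>0$ whenever $h_e\ne0$. By Cauchy–Schwarz and $\|p(s)\|_1\le1$,

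$$\frac{d^2}{ds^2}\,m\lambda\,\mathrm{KL}(p(s)\|q)=\frac1b\sum_{e:\,h_e\ne0}\frac{h_e^2}{p_e(s)}\ge\frac{\|h\|_1^2}{b}.$$

The other terms of $J$ are convex, so its one-sided derivatives satisfy $J'(1)\ge J'(0)+\|h\|_1^2/b$. Optimality of $p^{\setminus i}$ gives $J'(0)\ge0$. Optimality of $\hat p$ gives

$$J(1)-J(s)\le\ell(p(s),z_i)-\ell(\hat p,z_i)\le(1-s)\|h\|_1,$$

so $J'(1)\le\|h\|_1$. Hence $\|h\|_1^2/b\le\|h\|_1$. $\square$

**Lemma 4.** *Let $X$ and $Y$ be random variables on a finite probability space, confined to intervals of lengths $1$ and $w$ respectively. If $\mathbb EX=0$ and $t\ge0$, then*

$$\mathbb E[Xe^{tY}]\le\frac{tw}{4}\,\mathbb E[e^{tY}].$$

*Proof.* The ratio $\mathbb E[Xe^{tY}]/\mathbb E[e^{tY}]$ vanishes at $t=0$. Its derivative is the covariance of $X$ and $Y$ under the law reweighted in proportion to $e^{tY}$. Under any law, their standard deviations are at most $1/2$ and $w/2$, so this covariance is at most $w/4$. $\square$

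*Proof of Theorem 2.* Let $g(p,z)=R(p)-\ell(p,z)$, so that the gap is

$$\Delta=R(\hat p)-R_{\rm emp}(\hat p)=\frac1m\sum_{j=1}^m g(\hat p,z_j).$$

By Lemma 3 and (B),

$$|g(\hat p,z)-g(p^{\setminus i},z)|\le2b\quad\text{for all } z \text{ and } i.\tag{3}$$

Fix every training pair except $z_i$, and let $\mathbb E_i$ average over $z_i$. Then $p^{\setminus i}$ is fixed, so $X=g(p^{\setminus i},z_i)$ has mean zero and lies in an interval of length $1$. By (3), $\Delta$ is within $2b$ of

$$\frac1m\sum_{j=1}^m g(p^{\setminus i},z_j)=\frac Xm+\text{constant}.$$

Thus $\Delta$ lies in an interval of length $w=1/m+4b$. For $t\ge0$, (3) and Lemma 4 give

$$\mathbb E_i\big[g(\hat p,z_i)e^{t\Delta}\big]\le\mathbb E_i\big[(2b+X)e^{t\Delta}\big]\le\Big(2b+\frac{tw}4\Big)\mathbb E_i\big[e^{t\Delta}\big].$$

Take the expectation over the remaining pairs, and average over $i$. The left side becomes $\mathbb E[\Delta e^{t\Delta}]$, so

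$$\frac{d}{dt}\ln\mathbb E[e^{t\Delta}]\le2b+\frac{tw}4.\tag{4}$$

Integrating from $0$ gives $\mathbb E[e^{t(\Delta-2b)}]\le e^{wt^2/8}$. For $x>0$, Markov's inequality with $t=4x/w$ yields

$$\Pr(\Delta>2b+x)\le e^{-2x^2/w}.$$

The choice $x=\sqrt{w\ln(1/\delta)/2}$ gives (2). $\square$

**Comparison with bounded differences:** Both proofs need stability, the range $w$ of $\Delta$ in one coordinate, a calculation like Lemma 4, and Markov's inequality. The classical proof, including that of McDiarmid's inequality, has four further steps:

1. It bounds $\mathbb E\Delta$ by exchanging a training pair with a fresh one.
2. It forms the Doob martingale of $\Delta$.
3. It bounds the conditional range of each increment.
4. It iterates a conditional exponential estimate through the $m$ increments.

None of these steps is needed above. The bound on the mean is just (4) at $t=0$.

The shortcut also explains the better bound. McDiarmid's inequality charges $w^2$ for each coordinate, giving the tail $e^{-2x^2/(mw^2)}$. Our covariance pairs $\Delta$ with a single summand $X/m$, and so charges only $w/m$.

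### 4.2. Flows of bounded eccentricity

Theorem 5 of Agarwal and Chakrabarti (2007) assumes that the original graph has outdegree at most $D$. It also restricts flows by $p_{uv}\le\rho\,p_{uv'}$ for all edges $(u,v),(u,v')\in\hat E$, where $\rho\ge1$. Its conclusion is that, with probability at least $1-\delta$,

$$R\le R_{\rm emp}+2\beta+(4m\beta+1)\sqrt{\frac{\ln(1/\delta)}{2m}},\tag{5}$$

where $\beta$ is $\frac{(D-1)\rho+1}{D}\,b$ plus a positive multiple of a square root.

**Corollary 5.** *For this restricted problem, (2) holds with probability at least $1-\delta$, and therefore so does (5).*

*Proof.* The new constraints are linear, so the feasible set is still compact and convex, and Theorem 2 applies. Since $(D-1)\rho+1\ge D$, we have $\beta\ge b$ whenever $\beta$ is defined. Hence $2b\le2\beta$ and $\sqrt{1+4mb}\le1+4m\beta$. $\square$

## 5. Flows with an additive margin

The margin version of NetRank optimizes over $\{Fp: p\in\mathcal P,\ 1\le F\le\kappa\}$. It adds a penalty $\Omega(p)=C_1\|p\|_1^2$ with $C_1\ge0$, and defines both risks by the loss

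$$\ell_{\rm hinge}(p,z)=\max\{0,\ 1+\phi_p(u)-\phi_p(v)\}.$$

Put $K=\kappa+1$, and write the deviation term in (2) as

$$\eta=2b+\sqrt{\Big(\frac1{2m}+2b\Big)\ln\frac1\delta}.$$

**Theorem 6.** *For the margin version, $R(\hat p)\le R_{\rm emp}(\hat p)+K\eta$ with probability at least $1-\delta$.*

*Proof.* Set $\bar p=p/K$ and $\bar q=q/K$, and divide the objective by $K$. Since $\mathrm{KL}(p\|q)=K\,\mathrm{KL}(\bar p\|\bar q)$, the new objective has the form $R_{\rm reg}$ with the same $\lambda$. Its loss is $\max\{0,\ 1/K+\phi_{\bar p}(u)-\phi_{\bar p}(v)\}$. As $\|\bar p\|_1\le\kappa/K$, both (A) and (B) hold. Apply Theorem 2 and multiply by $K$. $\square$

Theorem 10 of Agarwal and Chakrabarti (2007) bounds the same gap by

$$\sqrt{\frac{K^2+12Km\beta}{2m\delta}},\qquad \beta=\kappa-1+\kappa b+\sqrt{\kappa b\,\big(2(\kappa-1)+\kappa b\big)}.$$

This follows from Theorem 6. Indeed $\beta\ge2\kappa b\ge Kb$, so their bound is at least $K\sqrt{(\frac1{2m}+6b)/\delta}$. If $b\ge1$, this exceeds the largest possible loss $K$. If $b<1$, Cauchy–Schwarz gives

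$$\eta^2\le\Big(4b^2+\frac1{2m}+2b\Big)\Big(1+\ln\frac1\delta\Big)\le\Big(\frac1{2m}+6b\Big)\frac1\delta.$$

## 6. Conclusion

Generalization of NetRank follows from two elementary estimates. Dropping a training pair moves the flow by at most $\ln2/(\lambda m)$, and an exponential weight moves the mean of a centered leave-one-out loss by at most $tw/4$. Averaging the second estimate over the training pairs gives the whole tail bound. The graph enters only through (A) and (B), so one proof covers the plain, eccentricity-constrained and margin formulations.
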